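\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\rhos}{\varrho_0}
\newcommand{\Lrhos}{L^2(\rhos)}
\newcommand{\tF}{\widetilde F}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title[Convergence of implicit Gauss--Newton drifting]{Completing the square proves the convergence of implicit Gauss--Newton drifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

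\begin{document}

\begin{abstract}
Drifting models trained with a Gauss--Newton scheme follow a natural gradient descent. Dumont, Lacombe and Vialard recently gave a convergence guarantee for the implicit version of this descent: for a convex objective, the iterates reach the minimizer when first the size of the network and then the number of steps tend to infinity.
We derive both limits from a single inequality, obtained by completing a square in the optimality condition of one proximal step. The large-network limit then takes one line of computation, with no a priori bound and no compactness argument.
We also specify the topology of the long-time limit. It holds weakly under the original assumptions and in norm under strong convexity, and an explicit example shows that the original assumptions do not imply convergence in norm.
\end{abstract}
\maketitle

\section{Introduction}

A one-step generative model is a map $f:\bR^d\to\bR^d$ that turns samples of a reference distribution $\rhos$ into samples of a target $\gamma$. It can be trained by minimizing $\tF(f)\coloneqq F(f_*\rhos)$, where $F$ measures the discrepancy to $\gamma$, over a closed convex set $K\subset\Lrhos$ of admissible maps. The drifting method \cite{Den26} trains such a map by moving its outputs along a prescribed vector field. When this field is minus the Wasserstein gradient of $F$ and the optimizer is Gauss--Newton, the method is a natural gradient descent for the metric of $\Lrhos$ \cite[Prop.~2.4]{DLV26b}.
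\smallskip

\noindent\textbf{The implicit scheme.}
Fix a step size $\tau>0$, write $\|\cdot\|$ for the norm of $\Lrhos$, and set
\[
    \Phi(f,u)\coloneqq\tF(f)+\frac1{2\tau}\|f-u\|^2 .
\]
We call $u$ the \emph{center}. Starting from $f_0\in K$, the implicit descent on $K$ is the proximal point algorithm
\begin{equation}
    \label{eq:exact}
    f_{k+1}=\argmin_{f\in K}\Phi(f,f_k).
\end{equation}
A neural network only represents a subset $K_n\subset K$, which need not be convex or closed, and each step is only solved up to a tolerance $\eps_n$. What one computes is thus a sequence $(g^n_k)_{k\geq0}$ in $K_n$ with
\begin{equation}
    \label{eq:network}
    \Phi(g^n_{k+1},g^n_k)\leq\Phi(h,g^n_k)+\eps_n\qquad\text{for all }h\in K_n.
\end{equation}
The main result of Dumont, Lacombe and Vialard \cite[Prop.~2.6]{DLV26b} states that if $\tF$ is convex and the sets $K_n$ fill out $K$, then $\lim_k\lim_n g^n_k$ is the minimizer of $\tF$ on $K$.
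\smallskip

\noindent\textbf{The compactness approach.}
The difficulty is that \eqref{eq:exact} and \eqref{eq:network} differ in both their constraint sets and their centers. The only proof we know of, that of \cite[Lem.~2.7]{DLV26b}, transfers the near-optimality of $g^n_{k+1}$ from the center $g^n_k$ to the center $f_k$. To this end it bounds the energies, deduces that $(g^n_{k+1})_n$ is bounded, and uses this to compare the functionals $\Phi(\cdot,g^n_k)$ and $\Phi(\cdot,f_k)$. It then identifies the limit of the energies along a weakly convergent subsequence, and returns to the norm by strong convexity of $\Phi(\cdot,f_k)$. The subsequence can be dispensed with, but the change of center rests on the a priori bound. The limit in $k$ is quoted from \cite[Prop.~3.1]{DLV26a}.

In related work, compactness is used in \cite{DMZ21}, through $\Gamma$-convergence, for a single variational problem over growing network classes. Neural proximal schemes are also studied in \cite{PKSH21,ZWY26}. The latter propagates errors along the iterations for strongly convex objectives, with the accuracy of each step as an assumption.
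\smallskip

\noindent\textbf{Completing the square.}
We leave \eqref{eq:network} as it is and use the exact step at the center $g^n_k$ instead. Up to a constant, moving the center adds a linear term to $\Phi$, and the quadratic growth of $\Phi(\cdot,f_k)$ around $f_{k+1}$ absorbs this term. The result is a bound on the new error whose right-hand side does not contain $g^n_{k+1}$, so nothing has to be known about this iterate beforehand.

The ingredients are classical. When the center is not moved, our inequality is the three-point inequality of proximal methods \cite{Gul91,CT93}. Testing a near-minimizer against an approximation of the true minimizer is the idea of C\'ea's lemma, which is used for network classes in \cite{MZ21}. For the limit in $k$ we write out the standard argument for the proximal point algorithm, whose weak convergence goes back to \cite{Mar70,Roc76}.

\section{Convergence of the implicit scheme from a single inequality}

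We first state and prove the convergence result (Proposition~\ref{prop:main}). We then show that its mode of convergence cannot be improved under the same assumptions (Proposition~\ref{prop:example}). The first part does not depend on the second.

\subsection{Convergence guarantees}

The assumptions below are those of \cite[Prop.~2.6]{DLV26b}, except that the sets $K_n$ need not come from a parameterization. Two points of that statement have to be made explicit. First, its notation $f^\star=\argmin_K\tF$ presupposes that the minimizer exists and is unique; see Remark~\ref{rem:assumptions} for several minimizers. Second, it names no topology for the limits in $k$. \emph{Read in norm, with no further assumption, it is false}, which is why we separate (ii) from (iii).

\begin{proposition}[Convergence of the network iterates]
\label{prop:main}
Let $K\subset\Lrhos$ be closed and convex. Let $\tF:K\to\bR$ be convex, norm continuous, weakly lower semicontinuous and bounded below, with unique minimizer $f^\star$. Let $(K_n)_n$ be an increasing sequence of nonempty subsets of $K$ whose union is dense in $K$. Let $\tau>0$ and $\eps_n\to0$, and let $f_k\in K$ and $g^n_k\in K_n$ satisfy \eqref{eq:exact} and \eqref{eq:network}, with $\|g^n_0-f_0\|\to0$. Then:
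\begin{enumerate}[\upshape(i)]
    \item For every $k\geq0$, $g^n_k\to f_k$ in norm as $n\to\infty$.
    \item There is a sequence $n_k\to\infty$ such that, the limits in $k$ being weak,
    \begin{equation}
        \label{eq:limits}
        \lim_{k\to\infty}\lim_{n\to\infty}g^n_k=f^\star
        \qquad\text{and}\qquad
        \lim_{k\to\infty}g^{n_k}_k=f^\star .
    \end{equation}
    \item Suppose also that $\tF-\tF(f^\star)\geq\frac\lambda2\|\cdot-f^\star\|^2$ on $K$ for some $\lambda>0$, as is the case when $\tF$ is $\lambda$-strongly convex.\footnote{In that case $0\leq\tF(f^\star+t(f-f^\star))-\tF(f^\star)\leq t(\tF(f)-\tF(f^\star))-\frac\lambda2t(1-t)\|f-f^\star\|^2$; divide by $t$ and let $t\downarrow0$.} Then \eqref{eq:limits} holds in norm, and $\|f_k-f^\star\|^2\leq(1+\lambda\tau)^{-k}\|f_0-f^\star\|^2$.
\end{enumerate}
\end{proposition}

\noindent The iterates \eqref{eq:exact} are well defined, because $\Phi(\cdot,u)$ is coercive, strictly convex and weakly lower semicontinuous on the weakly closed set $K$. All three claims come from the next inequality.

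\begin{lemma}[Three-point inequality with a free center]
\label{lem:square}
For all $k\geq0$, $g\in K$ and $u\in\Lrhos$,
\begin{equation}
    \label{eq:square}
    \|(g-f_{k+1})-(u-f_k)\|^2\leq\|u-f_k\|^2+2\tau\big(\Phi(g,u)-\Phi(f_{k+1},u)\big).
\end{equation}
\end{lemma}

\begin{proof}
Set $w\coloneqq g-f_{k+1}$. For $t\in(0,1]$ the point $f_{k+1}+tw$ lies in $K$, so \eqref{eq:exact} and the convexity of $\tF$ give
\[
    0\leq\frac{\Phi(f_{k+1}+tw,f_k)-\Phi(f_{k+1},f_k)}t
    \leq\tF(g)-\tF(f_{k+1})+\frac1\tau\langle f_{k+1}-f_k,w\rangle+\frac t{2\tau}\|w\|^2 .
\]
Letting $t\downarrow0$ yields the usual optimality condition $\tau(\tF(g)-\tF(f_{k+1}))\geq\langle f_k-f_{k+1},w\rangle$. Hence
\begin{align*}
    2\tau\big(\Phi(g,u)-\Phi(f_{k+1},u)\big)
    &=2\tau\big(\tF(g)-\tF(f_{k+1})\big)+2\langle f_{k+1}-u,w\rangle+\|w\|^2\\
    &\geq\|w\|^2-2\langle u-f_k,w\rangle .
\end{align*}
Adding $\|u-f_k\|^2$ to both sides completes the square.
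\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) Let $e^n_k\coloneqq g^n_k-f_k$, so that $e^n_0\to0$, and suppose that $e^n_k\to0$ for some $k$. Since $\dist(f_{k+1},K_n)$ decreases to $\dist(f_{k+1},\bigcup_nK_n)=0$, there are $h^n\in K_n$ with $h^n\to f_{k+1}$. Apply \eqref{eq:square} with $(g,u)=(g^n_{k+1},g^n_k)$, and then \eqref{eq:network} with $h=h^n$:
\begin{equation}
    \label{eq:error}
    \|e^n_{k+1}-e^n_k\|^2\leq\|e^n_k\|^2+2\tau\big(\Phi(h^n,g^n_k)-\Phi(f_{k+1},g^n_k)+\eps_n\big).
\end{equation}
By continuity, both values of $\Phi$ tend to $\Phi(f_{k+1},f_k)$. The right-hand side therefore tends to $0$, and $e^n_{k+1}\to0$.

(ii) Apply \eqref{eq:square} with $(g,u)=(f^\star,f_k)$ and use $\Phi(f_{k+1},f_k)\geq\tF(f_{k+1})$:
\begin{equation}
    \label{eq:fejer}
    \|f_{k+1}-f^\star\|^2+2\tau\big(\tF(f_{k+1})-\tF(f^\star)\big)\leq\|f_k-f^\star\|^2 .
\end{equation}
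Summing over $k$ shows that $(f_k)_k$ is bounded and that $\tF(f_k)\to\tF(f^\star)$. Every weak cluster point of $(f_k)_k$ lies in $K$ and, by lower semicontinuity, minimizes $\tF$. Thus $f_k\wto f^\star$, which by (i) is the first limit in \eqref{eq:limits}. For the second, use (i) to choose $n_k\geq k$ with $\|g^{n_k}_k-f_k\|\leq2^{-k}$.

(iii) Under the additional assumption, \eqref{eq:fejer} gives $(1+\lambda\tau)\|f_{k+1}-f^\star\|^2\leq\|f_k-f^\star\|^2$. This is the stated rate, so $f_k$ and $g^{n_k}_k$ converge to $f^\star$ in norm.
\end{proof}

\begin{remark}[On the assumptions]
\label{rem:assumptions}
The continuity of $\tF$ and the monotonicity and density of the $K_n$ serve only to provide $h^n\in K_n$ with $h^n\to f_{k+1}$ and $\tF(h^n)\to\tF(f_{k+1})$. Given such sequences, the proof applies unchanged, even if $\tF$ takes the value $+\infty$ at some points. It therefore covers the variant used for the Kullback--Leibler divergence in \cite[Rem.~2.9]{DLV26b}, whose strongly log-concave target falls under (iii).

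If $\tF$ has several minimizers, (ii) holds for one of them, by Opial's argument \cite{Opi67}. Indeed, any two weak cluster points $a,b$ of $(f_k)_k$ are minimizers, so $\|f_k-a\|$ and $\|f_k-b\|$ converge by \eqref{eq:fejer}. Then $\langle f_k,a-b\rangle$ converges, so $\langle a,a-b\rangle=\langle b,a-b\rangle$ and $a=b$.
\end{remark}

\subsection{The topology of the long-time limit}

By (i), the iterated limit in \eqref{eq:limits} holds in norm \emph{if and only if} the exact iterates \eqref{eq:exact} converge in norm, and the diagonal limit then does too. Every criterion for the norm convergence of the proximal point algorithm therefore carries over to the network iterates.

\begin{remark}[Divergences that control second moments]
Suppose that $\tF(f)=F(f_*\rhos)$, that $(f^\star)_*\rhos=\gamma$, and that $F(\varrho_k)\to F(\gamma)$ forces the second moment of $\varrho_k$ to converge to that of $\gamma$. Since $\tF(f_k)\to\tF(f^\star)$, we get $\|f_k\|\to\|f^\star\|$. Together with $f_k\wto f^\star$, this gives \eqref{eq:limits} in norm without strong convexity.
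\end{remark}

In general, the proximal point algorithm need not converge in norm. G\"uler \cite{Gul91} deduced this from an example of Baillon for gradient flows \cite{Bai78}, and simpler examples based on Hundal's cone \cite{Hun04} were given in \cite{BMR04,BBDHV05}. The failure persists for a continuous functional with a unique minimizer on a set of one-dimensional optimal transport maps.

\begin{proposition}[Convergence in norm can fail]
\label{prop:example}
Let $\rhos$ be the uniform distribution on $(0,1)$, let $K\subset\Lrhos$ be the closed convex cone of nonnegative nondecreasing maps, and let $\tau>0$. There are a convex Lipschitz functional $\tF:\Lrhos\to[0,\infty)$, whose only minimizer on $K$ is $f^\star=0$, and a point $f_0\in K$ such that the iterates \eqref{eq:exact} satisfy $\|f_k\|\geq\frac12$ for all $k$. Moreover, $\tF(f)=F(f_*\rhos)$ on $K$ for some $F:\mathcal P_2(\bR)\to\bR$.
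\end{proposition}

\noindent The proof is in Appendix~\ref{app:example}, together with network classes $K_n$ for which all the assumptions of \cite[Prop.~2.6]{DLV26b} hold.

\section{Conclusion}

\noindent\textbf{Contribution.}
The convergence of implicit Gauss--Newton drifting follows from two substitutions in the inequality \eqref{eq:square}. The pair $(g^n_{k+1},g^n_k)$ gives the limit in the size of the network, and the pair $(f^\star,f_k)$ gives the limit in time. The first limit always holds in norm. The second holds weakly, and needs a further assumption, such as strong convexity, to hold in norm.
\smallskip

\noindent\textbf{Open questions.}
\emph{Estimates that are uniform in time.}
The bound \eqref{eq:error} is explicit, but it allows the error to grow geometrically with $k$. Which properties of the classes $K_n$ would rule out this growth?
\\\emph{The explicit scheme.}
Both our proof and that of \cite{DLV26b} require each step to be almost globally optimal over $K_n$. A Gauss--Newton step only explores the tangent space of the parameterization, so density of the classes would have to be replaced by an assumption on these tangent spaces.

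\begin{thebibliography}{BBDHV05}
\small

\bibitem[Bai78]{Bai78}
J.-B.~Baillon. Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$. \emph{J.~Funct. Anal.} 28 (1978), 369--376.

\bibitem[BBDHV05]{BBDHV05}
H.~H.~Bauschke, J.~V.~Burke, F.~R.~Deutsch, H.~S.~Hundal and J.~D.~Vanderwerff. A new proximal point iteration that converges weakly but not in norm. \emph{Proc. Amer. Math. Soc.} 133 (2005), 1829--1835.

\bibitem[BMR04]{BMR04}
H.~H.~Bauschke, E.~Matou\v{s}kov\'a and S.~Reich. Projection and proximal point methods: convergence results and counterexamples. \emph{Nonlinear Anal.} 56 (2004), 715--738.

\bibitem[BT26]{BT26}
H.~H.~Bauschke and Tran Thanh Tung. A family of alternating projection examples whose Ces\`aro means fail to converge strongly. arXiv:2611.14829, 2026.

\bibitem[CT93]{CT93}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J.~Optim.} 3 (1993), 538--543.

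\bibitem[Den+26]{Den26}
M.~Deng et al. Generative modeling via drifting. Preprint, 2026.

\bibitem[DMZ21]{DMZ21}
P.~Dondl, J.~M\"uller and M.~Zeinhofer. Uniform convergence guarantees for the deep Ritz method for nonlinear problems. arXiv:2111.05637, 2021.

\bibitem[DLV26a]{DLV26a}
T.~Dumont, T.~Lacombe and F.-X.~Vialard. Learning Monge maps with constrained drifting models. arXiv:2603.25182, 2026.

\bibitem[DLV26b]{DLV26b}
T.~Dumont, T.~Lacombe and F.-X.~Vialard. Gauss--Newton drifting extends natural gradient descent. arXiv:2609.17167, 2026.

\bibitem[G\"ul91]{Gul91}
O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J.~Control Optim.} 29 (1991), 403--419.

\bibitem[Hun04]{Hun04}
H.~S.~Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem[Mar70]{Mar70}
B.~Martinet. R\'egularisation d'in\'equations variationnelles par approximations successives. \emph{Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle} 4 (1970), 154--158.

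\bibitem[Mor65]{Mor65}
J.-J.~Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem[MZ21]{MZ21}
J.~M\"uller and M.~Zeinhofer. Error estimates for the deep Ritz method with boundary penalty. arXiv:2103.01007, 2021.

\bibitem[Opi67]{Opi67}
Z.~Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem[PKSH21]{PKSH21}
M.~S.~Park, C.~Kim, H.~Son and H.~J.~Hwang. The deep minimizing movement scheme. arXiv:2109.14851, 2021.

\bibitem[Roc76]{Roc76}
R.~T.~Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J.~Control Optim.} 14 (1976), 877--898.

\bibitem[ZWY26]{ZWY26}
S.~Zheng, Y.~Wang and H.~Yang. Global convergence and error propagation in neural gradient flows: a Riemannian optimization framework. arXiv:2605.27779, 2026.

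\end{thebibliography}

\appendix

\section{Notation}

\noindent
We write $\mathcal P_2(\bR^d)$ for the probability measures on $\bR^d$ whose second moment is finite, and $f_*\rhos$ for the law of $f(X)$ when $X\sim\rhos$. The Hilbert space $\Lrhos$ consists of the $\bR^d$-valued maps with $\|f\|^2\coloneqq\int|f|^2\dd\rhos<\infty$, and $\langle\cdot,\cdot\rangle$ is its inner product. The arrows $\to$ and $\wto$ denote norm and weak convergence, and a dot denotes a derivative in $t$.

\section{Proof of the failure of convergence in norm}
\label{app:example}

The construction follows a known pattern. As in \cite{Hun04}, the iterates travel along a curve of unit vectors that tends weakly to zero, and lose little norm on the way. The closest example is that of \cite{BT26}, which combines a curve with Gaussian inner products and a rapidly decaying weight. Our curve has hyperbolic secant inner products and consists of increasing maps. We pass from continuous to discrete time by comparing trajectories, as in \cite{Gul91}.

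\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{The functional.}
For $t\geq2$, define $\psi_t\in K$ by
\[
    \psi_t(x)\coloneqq\sqrt2\,e^{-t}(1-x)^{e^{-2t}-1/2},
    \qquad\text{so that}\qquad
    \langle\psi_t,\psi_s\rangle=\frac{2e^{-t-s}}{e^{-2t}+e^{-2s}}=\sech(t-s).
\]
The curve $t\mapsto\psi_t$ is smooth in $\Lrhos$ by dominated convergence. Since its inner products depend only on $t-s$, the norms of $\dot\psi_t$ and $\ddot\psi_t$ are constant. Moreover $\psi_t\wto0$ as $t\to\infty$, because $\|\psi_t\|=1$ and $\psi_t$ tends to $0$ uniformly on $(0,a)$ for each $a<1$. Set
\[
    z_t\coloneqq e^{1/t}\psi_t,\qquad
    v_t\coloneqq e^{-t^3/3}(\psi_t-t^2\dot\psi_t),\qquad
    m(t)\coloneqq t^{-2}e^{1/t+t^3/3}.
\]
Then $z_t\in K$ and
\begin{equation}
    \label{eq:curve}
    \dot z_t=-m(t)v_t,\qquad\|z_t\|\geq1,\qquad z_t\wto0,\qquad\|v_t\|+\|\dot v_t\|=O(t^4e^{-t^3/3}).
\end{equation}
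The functional
\[
    \tF(f)\coloneqq\sup_{t\geq2}\,\langle v_t,f\rangle
\]
is convex, Lipschitz and weakly lower semicontinuous, and it is nonnegative because $v_t\to0$. Let $Q_\varrho$ be the quantile function of $\varrho\in\mathcal P_2(\bR)$ and set $F(\varrho)\coloneqq\tF(Q_\varrho)$. Every $f\in K$ agrees almost everywhere with the quantile function of $f_*\rhos$, so $\tF(f)=F(f_*\rhos)$ on $K$.
\smallskip

\emph{The minimizer.}
We have $\tF(0)=0$. If $f\in K$ and $\tF(f)=0$, then by \eqref{eq:curve} the function $t\mapsto\langle z_t,f\rangle$ is nondecreasing and tends to $0$. Thus $\langle z_2,f\rangle\leq0$. Since $z_2>0$ and $f\geq0$ pointwise, $f=0$.
\smallskip

\emph{Subgradients along the curve.}
Fix $s\geq2$ and write $S\coloneqq\sech(t-s)$ and $T\coloneqq\tanh(t-s)$. Then $\langle v_t,\psi_s\rangle=e^{-t^3/3}S(1+t^2T)$, and since $\dot S=-ST$ and $\dot T=1-T^2$,
\[
    \frac{\dd}{\dd t}\langle v_t,\psi_s\rangle=-e^{-t^3/3}\,S\,T\,\big(t^4+2t^2T+1-2t\big).
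\]
The last factor is at least $(t^2-1)^2-2t$, which is positive for $t\geq2$. The derivative thus has the sign of $s-t$, so $\tF(z_s)=\langle v_s,z_s\rangle$. As $\tF\geq\langle v_s,\cdot\rangle$ everywhere, $v_s$ is a subgradient of $\tF$ at $z_s$. With $P(u)\coloneqq\argmin_K\Phi(\cdot,u)$, it follows that
\begin{equation}
    \label{eq:resolvent}
    P(z_s+\tau v_s)=z_s\qquad\text{for all }s\geq2.
\end{equation}

\emph{The iterates.}
By \eqref{eq:curve}, we can choose $t_0\geq2$ with $\tau\int_{t_0}^\infty\|\dot v_t\|\dd t\leq\frac12$. Let $f_0\coloneqq z_{t_0}$ and define $t_0<t_1<\cdots$ by $\int_{t_k}^{t_{k+1}}m(t)\dd t=\tau$, which is possible because $m\geq1$. Then
\[
    \|z_{t_k}-z_{t_{k+1}}-\tau v_{t_{k+1}}\|
    =\Big\|\int_{t_k}^{t_{k+1}}m(t)(v_t-v_{t_{k+1}})\dd t\Big\|
    \leq\tau\int_{t_k}^{t_{k+1}}\|\dot v_t\|\dd t .
\]
The proximal map of a proper, convex, lower semicontinuous function on a Hilbert space is $1$-Lipschitz \cite{Mor65}. Applying this to $P$, with $f_{k+1}=P(f_k)$ and \eqref{eq:resolvent}, we obtain
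\[
    \|f_{k+1}-z_{t_{k+1}}\|
    \leq\|f_k-z_{t_{k+1}}-\tau v_{t_{k+1}}\|
    \leq\|f_k-z_{t_k}\|+\tau\int_{t_k}^{t_{k+1}}\|\dot v_t\|\dd t .
\]
Summing gives $\|f_k-z_{t_k}\|\leq\frac12$, and hence $\|f_k\|\geq\frac12$, for all $k$.
\end{proof}

\begin{remark}[Network classes for the example]
Let $\sigma$ be the logistic function and let $K_n$ consist of the networks $x\mapsto\sum_{i=0}^nc_i\sigma(a_ix+b_i)$ with $a_i,c_i\geq0$ and $b_i\in\bR$. These sets increase and lie in $K$. The closure of their union contains the nonnegative combinations of indicators of intervals $(b,1)$, so it equals $K$. By Proposition~\ref{prop:main}(i), $\lim_ng^n_k=f_k$ stays at distance at least $\frac12$ from $f^\star$.

The diagonal limit can fail in norm as well. Since \cite[Prop.~2.6]{DLV26b} prescribes no architecture, we may adjoin to each $K_n$ the polygonal line through the points $f_k$, which is a one-parameter family in $K$. Then $g^n_k\coloneqq f_k$ satisfies \eqref{eq:network}, and no sequence $(g^{n_k}_k)_k$ converges to $f^\star$ in norm.
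\end{remark}

\end{document}
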